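\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\dom}{\mathop{\rm dom}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bF}{\overline{\mathcal{F}}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Lower Complexity Bounds for Proximal Diagonal Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal diagonal Newton method of Yagishita and Nakayama reduces the optimality gap of a strongly convex composite problem by a factor $\varepsilon$ in $\mathcal{O}((\tau/\sigma)\log(1/\varepsilon))$ iterations.
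Here $\sigma$ and $\tau$ compare the curvature of the smooth term along a segment with the diagonal of its Hessian at an endpoint.
We prove that if $\tau$ exceeds an absolute constant and $\sigma\le\tau^{-16}$, then the dimension-free oracle complexity of this class is $\Theta((\tau/\sqrt{\sigma})\log(1/\varepsilon))$.
In this range, the dependence on $\sigma$ can therefore be accelerated, but the dependence on $\tau$ cannot.
The guarantee of the method also holds on the larger class in which the curvature is averaged along the segment.
On that class, with $\sigma$ a suitable absolute constant, we prove that it is optimal up to a factor $\log^2(\tau/\sigma)$.
Both lower bounds hold for every $\varepsilon$ below an absolute constant and for all randomized algorithms, even if a query returns the derivatives of all orders.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study how many evaluations of $f$ are needed to solve
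\begin{align}\label{problem}
\underset{x\in\R^n}{\mbox{minimize}}\quad F(x):=f(x)+g(x),
\end{align}
where $f$ is a strongly convex $C^2$ function with a Lipschitz continuous gradient and $g$ is proper, closed and convex.
The proximal diagonal Newton method (PDNM) of Yagishita and Nakayama \cite{YN} takes proximal gradient steps in the metric $D_f(x):=\diag(\nabla^2f(x))$.
Writing $A[v]:=v^\top Av$, its analysis rests on two constants $\sigma\le1\le\tau$ for which
\begin{align}\label{eq:pointwise}
\sigma D_f(x)[z-x]\le\nabla^2f(z)[z-x]\le\tau D_f(x)[z-x]\qquad(x,z\in\R^n).
\end{align}
Theorem 2.4 of \cite{YN} gives a linear rate $1-\Omega(\sigma/\tau)$, which explains why the PDNM is fast when the Hessian is nearly diagonal.

If $f$ is quadratic, then $D_f$ is constant, and an accelerated method in this metric replaces $\tau/\sigma$ by $\sqrt{\tau/\sigma}$.
For other functions the metric moves with the point, and it is not clear how much of this improvement survives.

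We show that, for small $\sigma$, the part that concerns $\sigma$ survives and the part that concerns $\tau$ does not.
If $\tau$ exceeds an absolute constant and $\sigma\le\tau^{-16}$, then the optimal dimension-free number of queries for a relative accuracy $\varepsilon\le1/8$ is, up to absolute constants,
\[
\frac{\tau}{\sqrt\sigma}\log\frac1\varepsilon
\]
(Theorem \ref{thm:pointwise}).
Thus no algorithm improves the linear dependence on $\tau$ in \cite{YN}.

We then consider the averaged form of \eqref{eq:pointwise},
\begin{align}\label{eq:averaged}
\sigma D_f(x)[z-x]\le2\ell_f(z,x)\le\tau D_f(x)[z-x]\qquad(x,z\in\R^n),
\end{align}
where $\ell_f(z,x):=f(z)-f(x)-\nabla f(x)^\top(z-x)$.
This weaker condition already yields the rate of the PDNM.
Under it, with $\sigma$ a suitable absolute constant and $\tau$ large, we prove that the rate of the PDNM is optimal up to a factor $\log^2(\tau/\sigma)$ (Theorem \ref{thm:averaged}).
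The hard instances in both theorems have $g=0$ and very large dimension.
The algorithms may be randomized, may query any point, and need not satisfy a span condition.

Earlier work and notation come next.
Section \ref{sec:upper} gives the upper bounds.
Sections \ref{sec:pointwise} and \ref{sec:averaged} contain the two lower bounds, which are the main contribution, and Section \ref{sec:conclusion} lists what is left open.

\subsection{Related works}
The closest work is \cite{YN}, which contains no lower bound.
The only lower bound for these classes that we have found in the literature is the one of order $\sqrt{\tau/\sigma}\log(1/\varepsilon)$ that gradient-type methods inherit from quadratic functions \cite{NY,Nesterov}; see \cite{ASS} for stationary methods with diagonal scaling.

With the full Hessian in place of $D_f$, condition \eqref{eq:pointwise} corresponds to the Hessian stability of Karimireddy, Stich and Jaggi \cite{KSJ}, and \eqref{eq:averaged} to the relative smoothness and convexity of Gower et al.\ \cite{RSN}.
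The concluding section of \cite{KSJ} asks whether acceleration remains possible with approximate Hessians.
Our results address this question for the diagonal approximation.
Acceleration is known to fail under Bregman relative smoothness \cite{DTAB,AO} and on negatively curved manifolds \cite{HM,CB}.
In those settings the geometry is specified separately from the objective.
Here it is read off the Hessian of the objective, so a hard instance has to generate its own metric.

Our constructions use several known devices: the shifted maximum of coordinates \cite{NY} and its local smoothing \cite{GN}, the chain quadratic \cite{Nesterov}, dead zones and random hiding against randomized algorithms \cite{WS,DG}, and gluing to a known function far from the origin \cite{CB}.
What we add is a nested structure that controls the diagonal of the Hessian at every point without revealing the hidden coordinates.

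\subsection{Notation and Preliminaries}\label{subsec:notation}
The Euclidean norm is $\|\cdot\|$, and $\|v\|_A^2=A[v]$.
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.
We fix a smooth convex function $\zeta:\R\to\R$ with $\zeta(s)=0$ for $s\le1$ and $\zeta(s)=s-2$ for $s\ge3$.

Let $\cF(\sigma,\tau)$ and $\bF(\sigma,\tau)$ consist of the functions $f$ as in \eqref{problem}, in any dimension, that satisfy \eqref{eq:pointwise} and \eqref{eq:averaged}, respectively.
Taylor's theorem gives $\cF(\sigma,\tau)\subset\bF(\sigma,\tau)$.
An algorithm knows $n,\sigma,\tau,\varepsilon,g$ and a point $x^0\in\dom g$.
A query at $x$ returns the germ of $f$ at $x$; our upper bounds use only $\nabla f(x)$ and $D_f(x)$.
For a class $\mathcal{C}$, let $\cN(\mathcal{C},\varepsilon)$ be the least number of queries with which some randomized algorithm, on every instance with $f\in\mathcal{C}$, outputs with probability at least $1/2$ a point $x$ such that
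\[
F(x)-F^*\le\varepsilon(F(x^0)-F^*).
\]
Here $F^*=F(x^*)$ is the optimal value.
In the lower bounds, $g=0$ and $x^0=0$.

The hard instances are built on a \emph{random forest}.
Take $m$ copies of an ordered rooted tree with $T$ leaves, in which all nodes of a given level have the same number of children (at least two, except for leaves).
Number the leaves $1,\dots,mT$ from left to right.
Each node $I$ receives an interval $B_I$ of coordinates as follows.
The intervals of the roots form a fixed partition of $\{1,\dots,n\}$ into equal parts.
The interval of an inner node is cut into equal slots, one for each child.
A \emph{visible} child receives its whole slot.
A \emph{hidden} child receives one of $K$ equal parts of its slot, and these choices are uniform and independent.
Nodes of the same level are of the same kind.
Leaves are hidden, and $n$ is chosen so that their intervals have $N$ elements.

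We write $x_I$ for the restriction of $x$ to $B_I$, and use the subscript $e$ for the root of the $e$-th tree.
For a leaf $j$ and a given function $\phi:\R\to[0,\infty)$, put
\[
y_j(x):=N^{-1/2}\sum_{i\in B_j}x_i,\qquad\Phi_I(x):=\sum_{i\in B_I}\phi(x_i).
\]
The vector of the $y_j$ with $j$ below $I$ is $y_I$, so that $\|y_I(x)\|\le\|x_I\|$.
Given $\vartheta>0$, we call $x$ \emph{$t$-typical} if $\Phi_J(x)\le\vartheta\Phi_I(x)$ whenever $J$ is a hidden child of $I$ and all leaves of $J$ are at least $t$.
A random function $f$ is \emph{sequential} if, for every $t$, there is a function $f^{[t]}$ that depends only on the choices at nodes having a leaf at most $t$ and agrees with $f$ near every $t$-typical point.
Lemma \ref{lem:hiding} (see Appendix \ref{sec:lemma}) shows that, if $K$ is large, an algorithm with fewer than $mT$ queries to a sequential function usually outputs an $mT$-typical point.

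\section{Upper Bounds}\label{sec:upper}
Given $\eta>1$ and $0<\beta\le1$, the PDNM sets
\begin{align}\label{eq:pdnm}
x^{t+1}=\argmin_z\Big\{\nabla f(x^t)^\top(z-x^t)+\frac{\lambda_t}2D_f(x^t)[z-x^t]+g(z)\Big\},
\end{align}
where $\lambda_t$ is the first of $1,\eta,\eta^2,\dots$ for which $2\ell_f(x^{t+1},x^t)\le\beta\lambda_tD_f(x^t)[x^{t+1}-x^t]$.
The rate in \cite[Theorem 2.4]{YN} extends to the averaged class by a standard argument (compare \cite{KSJ,RSN}).

\begin{proposition}\label{prop:pdnm}
If $f\in\bF(\sigma,\tau)$, then the PDNM satisfies
\[
F(x^t)-F^*\le\Big(1-\frac{\beta\sigma}{\eta\tau}\Big)^t(F(x^0)-F^*).
\]
Moreover, $\cN(\bF(\sigma,\tau),\varepsilon)\le\lceil(\tau/\sigma)\log(1/\varepsilon)\rceil$ for $0<\varepsilon<1$.
\end{proposition}

\begin{proof}
The test is passed once $\beta\lambda_t\ge\tau$, so $1\le\lambda_t\le\eta\tau/\beta$.
Since $\beta\le1$, the value $F(x^{t+1})-f(x^t)$ is at most the minimum in \eqref{eq:pdnm}.
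Insert $z=x^t+(\sigma/\lambda_t)(x^*-x^t)$.
The convexity of $g$ and the left inequality of \eqref{eq:averaged} give
\begin{align*}
F(x^{t+1})-F(x^t)&\le\frac\sigma{\lambda_t}\Big(\nabla f(x^t)^\top(x^*-x^t)+\frac\sigma2D_f(x^t)[x^*-x^t]+g(x^*)-g(x^t)\Big)\\
&\le\frac\sigma{\lambda_t}(F^*-F(x^t)).
\end{align*}
The same estimate holds for the fixed choice $\lambda_t=\tau$, which needs one query per step.
\end{proof}

Under \eqref{eq:pointwise}, the metric at one point controls the Hessian everywhere.
The proof is an integration by parts of Stein's type, and it uses the fact that the metric is the diagonal of the Hessian.

\begin{lemma}\label{lem:stein}
If $f\in\cF(\sigma,\tau)$, then $\nabla^2f(z)\preceq8\tau^2D_f(x)$ for all $x,z$.
\end{lemma}

\begin{proof}
Let $D=D_f(x)$.
For any $u,w$, convexity and \eqref{eq:averaged} give
\[
(\nabla f(u)-\nabla f(x))^\top(w-u)\le\ell_f(w,x)\le\frac\tau2\|w-x\|_D^2.
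\]
Maximizing over $\|w-u\|_D=\|u-x\|_D$ yields $\|\nabla f(u)-\nabla f(x)\|_{D^{-1}}\le2\tau\|u-x\|_D$.

Fix $v$ and $s>0$.
Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean one, and put $u_i=\xi_iv_i$ and $G=\nabla f(z+su)-\nabla f(x)$.
Jensen's inequality, \eqref{eq:pointwise} with base point $z+su$, and integration by parts in $\xi_i$ give
\[
\nabla^2f(z)[v]\le\Ex\,\nabla^2f(z)[u]\le\tau\sum_iv_i^2\,\Ex\big[\xi_i^2\,\partial_i^2f(z+su)\big]=\frac\tau s\sum_iv_i\,\Ex\big[(\xi_i^2-2\xi_i)G_i\big].
\]
We have $\Ex(\xi_i^2-2\xi_i)^2=8$ and $\Ex\,\xi_i^2=2$.
By the Cauchy--Schwarz inequality, the right-hand side is at most $(\tau/s)\sqrt8\|v\|_D\cdot2\tau(\|z-x\|_D+\sqrt2s\|v\|_D)$.
Let $s\to\infty$.
\end{proof}

\begin{proposition}\label{prop:restart}
For $0<\varepsilon<1$, we have $\cN(\cF(\sigma,\tau),\varepsilon)\le(8\tau/\sqrt\sigma)\lceil\log_2(1/\varepsilon)\rceil$.
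\end{proposition}

\begin{proof}
Let $D=D_f(x^0)$.
If $\nabla^2f\preceq LD$, then $k$ steps of FISTA in the norm $\|\cdot\|_D$ reach a gap of at most $2L\|x^0-x^*\|_D^2/(k+1)^2$ \cite[Theorem 10.34]{Beck}.
By Lemma \ref{lem:stein} we may take $L=8\tau^2$.
The optimality of $x^*$, Taylor's theorem and \eqref{eq:pointwise} with base point $x^0$ give $F(x^0)-F^*\ge\ell_f(x^0,x^*)\ge\frac\sigma2\|x^0-x^*\|_D^2$.
Hence $\lfloor8\tau/\sqrt\sigma\rfloor$ steps halve the gap.
Restart from the new point with its own diagonal metric.
\end{proof}

\section{Lower Bound under the Pointwise Condition}\label{sec:pointwise}
This section shows that Proposition \ref{prop:restart} is sharp when $\sigma$ is small.
We first need a smoothed maximum that prefers its earlier arguments.
For $v\in\R^k$, let $\cE(v):=\sum_{j<k}(v_j-v_{j+1})^2$, and note that $\cE(v)\le4\|v\|^2$.

\begin{lemma}\label{lem:S}
For every $k$, there is a smooth convex function $S:\R^k\times(0,\infty)\to\R$ with the following properties.
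\begin{enumerate}[(i)]
\item $kr\le S(a,r)-\max_ja_j\le9kr$ and $k\le\partial_rS\le9k$, and $\nabla_aS$ is a probability vector.
\item $\nabla^2S(a,r)[(v,s)]\lesssim(\cE(v)+ks^2)/r$.
\item On the set where $a_i\le a_j+r$ for all $i>j$, $S$ is a function of $a_1,\dots,a_j$ and $r$ only.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ have a smooth density supported in $[-\frac12,\frac12]^k$.
For a probability vector $p$, put $P_j=p_j+\dots+p_k$ and
\[
c(p,\xi)=4k+p^\top\xi-\sum_{j\ge2}\big(2P_j+P_j^2/2\big)\in[k,9k/2].
\]
Define
\[
S_0(a,\rho)=\Ex\max_p\{p^\top a+\rho\,c(p,\xi)\},\qquad S(a,r)=\int_1^2S_0(a,\theta r)\,d\theta.
\]
The function $S_0$ is convex, and it is smooth because it is the perspective of a convolution with a smooth density.
The range of $c$ gives (i).

We have $p^\top a=a_1+\sum_{j\ge2}P_j(a_j-a_{j-1})$, and the maximand is $\rho$-strongly concave in $(P_2,\dots,P_k)$.
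Hence $\nabla_a^2S_0[v]\le\cE(v)/\rho$.
Also $\partial_r^2S\le4(\partial_\rho S_0(a,2r)-\partial_\rho S_0(a,r))/r\le14k/r$.
Since $\nabla^2S\succeq O$, these two bounds imply (ii).

Finally, suppose that $i>j$, $a_i\le a_j+r$ and $\rho\ge r$.
Moving the mass $p_i$ to the index $j$ changes the maximand by at least $p_i(-r-\rho+2\rho)\ge0$.
This proves (iii).
\end{proof}

\subsection{Construction on one tree}
Let $R\ge2$ be an integer, let $T\ge R^9$ be a multiple of $R^7$, and let $N=R^2$.
The tree has levels $l=0,\dots,4$, and a node of level $l$ has $L_l$ leaves, where
\[
(L_0,\dots,L_4)=(1,R,R^3,R^7,T).
\]
The letters $W$, $G$ and $\Gamma$ denote nodes of levels $1$, $2$ and $3$, and $J\subset I$ means that $J$ lies in the subtree of $I$.
Level $1$ is visible, and levels $0$, $2$ and $3$ are hidden.
In this subsection, $x$ ranges over the coordinates of one tree.

For an inner node $I$, define the quadratic form
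\[
Q_I(x):=\|x_I\|^2-\|y_I(x)\|^2+\tfrac14\cE(y_I(x)).
\]
It satisfies $0\le Q_I(x)\le\|x_I\|^2$ and $\sum_{W\subset G}Q_W\le Q_G$.
The diagonal entries of its matrix on $B_I$ are at least $1-1/N\ge3/4$.
Put
\[
s_G:=(1+Q_G/R^4)^{1/2},\qquad s_\Gamma:=(1+Q_\Gamma/R^8)^{1/2},\qquad q_G:=\Big(\sum_{W\subset G}Q_W^2\Big)^{1/2}.
\]
For $W\subset G\subset\Gamma$, let $r_W=r_G=s_G+s_\Gamma$, $r_\Gamma=s_\Gamma$ and $r_{\rm root}=1$.
Set $V_j=-y_j$ at the leaves, and at level $l\ge1$ set
\[
V_I:=S\big((V_J)_{J\text{ child of }I},\ 100^lL_{l-1}r_I\big).
\]
With $U:=10^{10}T$, define
\[
h:=V_{\rm root},\qquad b(x):=\frac1R\sum_G\zeta(q_G(x))+\frac{Q_{\rm root}(x)}{R^2}+\frac{\|x\|^2}{49UT}.
\]
Both functions are smooth and convex.
For $I$ of level $l\ge1$, Lemma \ref{lem:S}(i) gives
\begin{align}\label{eq:values}
1\le V_I-\max_{j\subset I}(-y_j)\le10\cdot100^lL_l\max_{J\subset I}r_J,
\end{align}
where the last maximum is over inner nodes.

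The terms play the following roles.
The function $h$ is a smoothed maximum whose sharp bends, of curvature about $1$, occur at level $1$.
Most diagonal entries of $\nabla^2(h+b)$ are about $R^{-2}$.
To obtain $\tau\asymp R$, the diagonal must rise to $1/R$ at each point $x$ from which a segment crosses a sharp bend steeply.
The term $s_\Gamma$ raises it when $x$ is close to the bend, and $q_G$ raises it when $x$ is far away.
The term $s_G$ flattens the bends that neither of them would cover.

\begin{lemma}\label{lem:tree}
Let $\Lambda[v]:=R^{-2}\|v\|^2+T^2R^{-4}Q_{\rm root}(v)$.
For all $x,z,v$ and $\Delta=z-x$, the following hold.
\begin{enumerate}[(a)]
\item $\|\nabla h(z)\|\lesssim R^3$, $\nabla^2b(z)[v]\lesssim\|v\|^2/R$, and $\nabla^2h(z)[v]\lesssim\|v\|^2/R+\max_W\|v_W\|^2$.
\item $R^{-2}\|v\|^2\le D_b(x)[v]\le D_{h+b}(x)[v]\lesssim\Lambda[v]\lesssim(T/R)^2\,\nabla^2b(z)[v]$.
\item $\nabla^2h(z)[\Delta]\lesssim RD_b(x)[\Delta]+\min\{RD_h(x)[\Delta],\,R^3\|\Delta\|\}$.
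\end{enumerate}
\end{lemma}

\begin{proof}
(a) A dot denotes the derivative in the direction $v$.
Let $p_I=\partial h/\partial V_I\ge0$ be the coefficient of $V_I$ in the chain rule.
Then $p_{\rm root}=1$, and $p_I$ is the sum of the $p_J$ over the children of $I$.
For $I$ of level $l\in\{2,3\}$, both $\dot s_I^2$ and $\nabla^2s_I[v]$ are at most $\|v_I\|^2/(RL_l)$.
Lemma \ref{lem:S}(i) therefore gives, for $W\subset G\subset\Gamma$,
\begin{align}\label{eq:slopes}
|\dot V_W|\lesssim\|v_W\|+\|v_\Gamma\|/R,\qquad|\dot V_G|\lesssim R\|v_G\|+\|v_\Gamma\|/R,\qquad|\dot V_\Gamma|\lesssim R^3\|v_\Gamma\|.
\end{align}
The chain rule writes $\nabla^2h$ as a sum of positive semidefinite terms.
By Lemma \ref{lem:S}, a node $I$ of level $l$ contributes to $\nabla^2h[v]$ at most a constant times
\[
p_I\bigg(\frac{\cE((\dot V_J)_J)}{L_{l-1}r_I}+L_l\big(\dot r_I^2+\nabla^2r_I[v]\big)\bigg).
\]
The second summand vanishes at the root and is $\lesssim\|v_\Gamma\|^2/R$ for $I\subset\Gamma$.
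Nodes of levels $2$ and $3$ have $R^2$ and $R^4$ children, so \eqref{eq:slopes} gives the same bound for the first summand at these levels.
Hence
\begin{align}\label{eq:hessian-h}
\nabla^2h[v]\lesssim\sum_G\frac{p_G}{r_G}\max_{W\subset G}\cE(y_W(v))+\frac1R\sum_\Gamma p_\Gamma\|v_\Gamma\|^2+\frac1{R^7}\sum_\Gamma\dot V_\Gamma^2,
\end{align}
and the last two terms are $\lesssim\|v\|^2/R$.

For $W\subset G$, let $\omega_W=Q_W/q_G$, with $\omega_W=0$ if $q_G=0$.
Then $\sum_{W\subset G}\omega_W^2\le1$.
Where $q_G>0$, differentiation and $\dot Q_W^2\le4Q_W\,Q_W(v)$ give
\begin{align}\label{eq:hessian-q}
2\sum_{W\subset G}\omega_WQ_W(v)\le\nabla^2q_G[v]\le6\sum_{W\subset G}\omega_WQ_W(v),\qquad\dot q_G^2\le4q_G\sum_{W\subset G}\omega_WQ_W(v).
\end{align}
Since $\zeta''$ is supported in $[1,3]$, we get $\nabla^2(\zeta\circ q_G)[v]\lesssim\sum_{W\subset G}\omega_W\|v_W\|^2$.
This proves (a).

(b) The first and last inequalities follow from the quadratic terms of $b$, and the second from the convexity of $h$.
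For the third, let $y=y_{\rm root}(v)$ and write $v=v'+v''$, where $v'$ equals $y_j/\sqrt N$ on each leaf interval $B_j$ and vanishes elsewhere.
Then $\|v''\|^2=\|v\|^2-\|y\|^2\le Q_{\rm root}(v)$.

On a coordinate vector, the first term of \eqref{eq:hessian-h} is $\lesssim1/N=R^{-2}$.
Thus all entries of $D_{h+b}(x)$ are $\lesssim1/R$, and $D_{h+b}(x)[v'']\lesssim\Lambda[v]$.
The diagonal of the last term of \eqref{eq:hessian-h} has sum $\lesssim1/R$ on each $B_\Gamma$, so it contributes $\lesssim\|y\|^2/(RN)$ to $D_h(x)[v']$.
Using $\sum_{W\subset G}\omega_W\le R$, we obtain
\begin{align*}
D_{h+b}(x)[v']&\lesssim\frac{\|y\|^2}{R^2}+\frac1R\max_\Gamma\|y_\Gamma\|^2+\frac1R\sum_W\omega_W\|y_W\|^2\\
&\le\frac{\|y\|^2}{R^2}+R^6\|y\|_\infty^2+R\sum_G\|y_G\|_\infty^2.
\end{align*}
Every $u\in\R^k$ satisfies $\|u\|_\infty^2\le2\|u\|^2/k+2k\cE(u)$.
Apply this to $R^8$ consecutive entries of $y$ that include the largest one in modulus, and to each $y_G$.
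The result is $D_{h+b}(x)[v']\lesssim R^{-2}\|y\|^2+R^{14}\cE(y)$.
This is $\lesssim\Lambda[v]$ because $T\ge R^9$.

(c) Since $\|\Delta\|^2/R\le RD_b(x)[\Delta]$, it suffices to bound the first term of \eqref{eq:hessian-h}, evaluated at $z$ with $v=\Delta$.
We divide the nodes $G$ into three sets.

The nodes with $s_G(z)\ge R$ contribute $\lesssim\|\Delta\|^2/R$ in total.
All other nodes satisfy $q_G(z)\le Q_G(z)\le R^6$.

Among these, consider first a node with $q_G(x)\ge4R^6$.
For $W\subset G$, we have $\cE(y_W(\Delta))\le4Q_W(\Delta)\le8Q_W(x)+8Q_W(z)\le10q_G(x)$.
Since $\zeta'(q_G(x))=1$, \eqref{eq:hessian-q} shows that the coordinates in $B_G$ contribute to $RD_b(x)[\Delta]$ at least
\[
\sum_{W\subset G}\omega_W(x)\|\Delta_W\|^2\ge\sum_{W\subset G}\omega_W(x)\Big(\frac{Q_W(x)}2-Q_W(z)\Big)\ge\frac{q_G(x)}2-q_G(z)\ge\frac{q_G(x)}4.
\]
Such nodes therefore contribute $\lesssim RD_b(x)[\Delta]$ in total.

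For the remaining nodes, $\cE(y_W(\Delta))\lesssim R^6$.
With $\pi_\Gamma:=p_\Gamma/s_\Gamma$, their contribution is at most a constant times
\[
Z:=\sum_\Gamma\pi_\Gamma(z)\min\{R^6,\|y_\Gamma(\Delta)\|^2\}\le R^3\|\Delta\|.
\]
The vector $(p_\Gamma)_\Gamma$ has Lipschitz constant $\lesssim R^3/R^7$, by \eqref{eq:slopes} and Lemma \ref{lem:S}(ii) at the root.
The vector $(1/s_\Gamma)_\Gamma$ is $R^{-4}$-Lipschitz.
Both have entries in $[0,1]$, so $\|\pi(z)-\pi(x)\|\lesssim R^{-4}\|\Delta\|$.
Each minimum in $Z$ is at most $R^3\|\Delta_\Gamma\|$, and the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:Z}
Z\lesssim\sum_\Gamma\pi_\Gamma(x)\|y_\Gamma(\Delta)\|^2+\|\Delta\|^2/R.
\end{align}
Write $Q_\Gamma(x)=A[x]$.
The eigenvalues of $A$ lie in $[0,1]$, so $\|Ax\|^2\le Q_\Gamma(x)$.
Hence $(Ax)_i^2\le Q_\Gamma(x)/4$ for all but at most four $i\in B_\Gamma$, and for these $i$,
\[
\partial_i^2s_\Gamma(x)=\frac1{R^8s_\Gamma(x)}\Big(A_{ii}-\frac{(Ax)_i^2}{R^8+Q_\Gamma(x)}\Big)\ge\frac1{2R^8s_\Gamma(x)}.
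\]
Lemma \ref{lem:S}(i) gives $\partial h/\partial s_\Gamma\ge R^7p_\Gamma$, so $\partial_i^2h(x)\ge\pi_\Gamma(x)/(2R)$ for the same $i$.
The exceptional coordinates change $y_\Gamma(\Delta)$ by a vector of squared norm at most $4\|\Delta_\Gamma\|^2/N$.
Thus \eqref{eq:Z} yields $Z\lesssim RD_h(x)[\Delta]+\|\Delta\|^2/R$.
The two bounds on $Z$ prove (c).
\end{proof}

\subsection{Oracle complexity}
We now chain $m$ trees, which produces the factor $\log(1/\varepsilon)$, and then conceal their random choices.

\begin{theorem}\label{thm:pointwise}
There is an absolute constant $\tau_0$ such that, for $\tau\ge\tau_0$, $0<\sigma\le\tau^{-16}$ and $0<\varepsilon\le1/8$,
\[
\cN(\cF(\sigma,\tau),\varepsilon)\asymp\frac\tau{\sqrt\sigma}\log\frac1\varepsilon.
\]
The lower bound holds already for $g=0$ and infinitely differentiable $f$.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:restart}.
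For the lower bound, fix $R$, $T$ and $m$, and let $h_e,b_e,\Lambda_e$ belong to the $e$-th tree.
Put $\|v\|_*^2=\sum_e8^{-e}\|v_e\|^2$ and $\Lambda_*[v]=\sum_e8^{-e}\Lambda_e[v_e]$.
We construct a sequential function $f$ with a bounded Hessian such that, for all $x,z,v$ and $\Delta=z-x$,
\begin{gather}
R^{-2}\|v\|_*^2\lesssim D_f(x)[v]\lesssim\Lambda_*[v]\lesssim(T/R)^2\,\nabla^2f(z)[v],\label{eq:goal-1}\\
\nabla^2f(z)[\Delta]\lesssim RD_f(x)[\Delta].\label{eq:goal-2}
\end{gather}
Below, the parameters $\nu,\delta,\vartheta,K$ are chosen in this order.
The symbols $\mathcal{O}$ and $o$ may depend on the parameters already fixed, but they are uniform in $K$ and in the random choices.

\emph{Step 1: chaining.}
Define
\[
w_1=\frac{h_1}U,\qquad w_e=\frac{h_e}U+\zeta\Big(2w_{e-1}+6-\frac{h_e}U\Big),\qquad f_1=\sum_{e=1}^m8^{-e}(Uw_e+b_e).
\]
Then $\sum_e8^{-e}w_e=\Theta(h_1/U,\dots,h_m/U)$ for a smooth, convex and nondecreasing function $\Theta$.
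The coefficient of $w_e$ in the chain rule for $\Theta$ is at most $2\cdot8^{-e}$.
In a direction $u\in\R^m$, we have $|\dot w_e|\le\sum_{k\le e}2^{e-k}|u_k|$.
Since $2<\sqrt8$, Young's convolution inequality gives $\nabla^2\Theta[u]\lesssim\sum_e8^{-e}u_e^2$.

Let $\theta_e(x)\in[0,2]$ be the value of $8^e\partial_e\Theta$ at $(h_k(x)/U)_k$.
The last bound and $\|\nabla h_e\|\lesssim R^3$ imply
\begin{gather*}
0\le\nabla^2f_1[v]-\sum_e8^{-e}(\theta_e\nabla^2h_e+\nabla^2b_e)[v_e]\lesssim\frac{R^6}T\|v\|_*^2,\\
\sum_e8^{-e}(\theta_e(z)-\theta_e(x))^2\lesssim\frac{R^6}{T^2}\|\Delta\|_*^2.
\end{gather*}
As $R^6/T\le R^{-3}$, Lemma \ref{lem:tree}(b) gives \eqref{eq:goal-1} for $f_1$.
For \eqref{eq:goal-2}, use Lemma \ref{lem:tree}(a) and (c) together with
\[
\theta_e(z)\min\{RD_{h_e}(x)[\Delta_e],R^3\|\Delta_e\|\}\le R\theta_e(x)D_{h_e}(x)[\Delta_e]+R^3|\theta_e(z)-\theta_e(x)|\,\|\Delta_e\|.
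\]
The last terms, summed with weights $8^{-e}$, are $\lesssim(R^6/T)\|\Delta\|_*^2$.
Hence $f_1$ satisfies \eqref{eq:goal-2}.

\emph{Step 2: distant points.}
The intervals that can occur as $B_W$ in the $e$-th tree form a deterministic partition $\mathcal{B}_e$ of $B_e$.
Define the deterministic function
\[
\Psi(x)=\sum_e8^{-e}\bigg(\frac{\|x_e\|^2}{R^2}+\frac1R\Big(1+\sum_{B\in\mathcal{B}_e}\|x_B\|^4\Big)^{1/2}\bigg).
\]
For $B\in\mathcal{B}_e$, let $\omega_B=\|x_B\|^2/(1+\sum_{B'\in\mathcal{B}_e}\|x_{B'}\|^4)^{1/2}$.
The computation in \eqref{eq:hessian-q} gives
\[
\nabla^2\Psi(x)[v]\asymp D_\Psi(x)[v]\asymp\sum_e8^{-e}\Big(\frac{\|v_e\|^2}{R^2}+\frac1R\sum_{B\in\mathcal{B}_e}\omega_B\|v_B\|^2\Big)\lesssim\frac{\|v\|_*^2}R.
\]
Since $\sum_{B\in\mathcal{B}_e}\omega_B^2\le1$, the proof of Lemma \ref{lem:tree}(b) shows that $D_\Psi\lesssim\Lambda_*$.
Also $\Lambda_*[v]\le2T^2R^{-4}\|v\|_*^2$.
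Thus $\Psi$ satisfies \eqref{eq:goal-1}.

Let $\chi(x)=\zeta'(\nu\log(1+\|x\|^2))$ and $f_2=(1-\chi)f_1+\chi\Psi$.
The functions $f_1$ and $\Psi$ are $\mathcal{O}(1+\|x\|^2)$, and their gradients are $\mathcal{O}(1+\|x\|)$.
The first two derivatives of $\chi$ are $\mathcal{O}(\nu/(1+\|x\|))$ and $\mathcal{O}(\nu/(1+\|x\|^2))$.
Therefore
\[
\nabla^2f_2=(1-\chi)\nabla^2f_1+\chi\nabla^2\Psi+\mathcal{O}(\nu)
\]
in operator norm, and $f_2$ satisfies \eqref{eq:goal-1} for small $\nu$.

For \eqref{eq:goal-2}, only the term $(1-\chi(z))\nabla^2f_1(z)[\Delta]$ needs attention.
If $\chi(x)\le\chi(z)+\sqrt\nu$, then it is $\lesssim R(1-\chi(x))D_{f_1}(x)[\Delta]+o(\|\Delta\|^2)$ as $\nu\to0$, which suffices.
Otherwise $\log\frac{1+\|x\|^2}{1+\|z\|^2}\gtrsim\nu^{-1/2}$, so $1+\|z\|=o(\|x\|)$.
From $\max_B\|x_B\|^2\le1+\sum_B\omega_B(x)\|x_B\|^2$ we then get, for every $e$,
\[
\max_{B\in\mathcal{B}_e}\|\Delta_B\|^2\le\sum_{B\in\mathcal{B}_e}\omega_B(x)\|\Delta_B\|^2+o(\|\Delta\|^2).
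\]
By Lemma \ref{lem:tree}(a), $\nabla^2f_1(z)[\Delta]\lesssim RD_\Psi(x)[\Delta]$.
The same bound holds with $D_{f_1}$ by Step 1, and hence with $D_{f_2}$.

Since $f_1\ge\sum_e8^{-e}(\|x_e\|^2/(49UT)-\|x_e\|)$, we may also take $\nu$ so small that $f_1\ge0$ wherever $\chi>0$.
Fix such a $\nu$, and fix $\varrho$ such that $\chi(x)=1$ for $\|x\|\ge\varrho$.

\emph{Step 3: dead zones.}
If the leaves of $I$ are $j_0,\dots,j_1$, then
\[
Q_I(x)=\|x_I\|^2-\frac14\sum_{j=j_0}^{j_1-1}(y_j+y_{j+1})^2-\frac12y_{j_0}^2-\frac12y_{j_1}^2.
\]
For $0<\delta\le1/2$, let $\psi$ be smooth and even, with $\psi=0$ on $[-\delta,\delta]$, $0\le\psi''\le2$, and $\psi''=2$ outside $[-2\delta,2\delta]$.
Define $\widetilde Q_I\ge Q_I$ by replacing each subtracted square $s^2$ by $\psi(s)$.
Let $f$ be obtained from $f_2$ by replacing every $Q_I$ by $\widetilde Q_I$.
This changes nothing outside the ball of radius $\varrho$.
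On that ball, $\widetilde Q_I-Q_I$ and its gradient are $\mathcal{O}(\delta)$, and $0\le\nabla^2(\widetilde Q_I-Q_I)[v]\le2\|y_I(v)\|^2$.

Apart from the terms $\|x_e\|^2$, $f_1$ is a smooth function of the $y_j$ and the $Q_I$, and this function does not depend on $K$.
In the $e$-th tree, $0\le\partial f_1/\partial Q_I\lesssim8^{-e}/R$.
At levels $1$ and $4$ this is clear from the definition of $b$.
At levels $l=2,3$ it follows from $\partial h/\partial s_I\lesssim L_l$ and $\partial s_I/\partial Q_I\le1/(RL_l)$.
By the chain rule, as $\delta\to0$ we have, uniformly on $\R^n$,
\[
f=f_2+o(1),\qquad\nabla^2f=\nabla^2f_2+A+o(1),\qquad0\le A[v]\lesssim\frac1R\sum_e8^{-e}\|y_e(v)\|^2.
\]
Thus $A[v]\lesssim\|v\|_*^2/R$ and $\diag(A)[v]\lesssim\|v\|_*^2/(RN)$.
Hence $f$ satisfies \eqref{eq:goal-1} and \eqref{eq:goal-2} for small $\delta$, and its Hessian is bounded.

\emph{Step 4: $f$ is sequential.}
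Take $\phi(s)=s^2$ and $\vartheta=\delta^2/(9\varrho^2)$, and let $x$ be $t$-typical.
If $\|x\|>\varrho$, then $f=\Psi$ near $x$.
Otherwise, $\|x_J\|<\delta/2$ near $x$ for every hidden $J$ whose leaves are all at least $t$.
In particular, $|y_j|<\delta/2\le1/4$ for $j\ge t$, so every $\psi$-term that involves a leaf after $t$ vanishes.
At nodes of levels $2$ and $3$ that lie entirely after $t$, we have $s_I\le2$ and $\zeta(q_G)=0$.
The intervals of the level-$1$ nodes are determined by those of their parents.

Let $I$ be an ancestor of the leaf $t$, and let $J$ be a child of $I$ of level $l$ that lies after $t$.
By \eqref{eq:values}, which is unaffected by Step 3, $V_J\le\frac14+40\cdot100^lL_lr_I$.
The child that contains $t$ has value at least $-\frac14$.
By Lemma \ref{lem:S}(iii), $V_I$ does not involve the children after $t$.

In the tree that contains $t$, \eqref{eq:values} gives $w_e\ge h_e/U\ge0$.
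In each later tree, it gives $h_e\le U$, so that $w_e=2w_{e-1}+4$ by induction.
Deleting all these inactive terms from the formula for $f$ defines $f^{[t]}$.

\emph{Step 5: the gap.}
Let $-\mu=\min(h+b)$.
The functions on different trees differ only by a permutation of coordinates, so $\mu$ is common to all trees.
Consider the point that equals $7U/\sqrt N$ on the leaf intervals and $0$ elsewhere.
There all $Q_I$ vanish, $h\le-6U$ and $b=U$.
Hence $\mu\ge5U$.

If every $x_e$ minimizes $h_e+b_e$, then the numbers $h_e/U$ are equal and at most $-5$, so $w_e=h_e/U$ for all $e$.
Since $w_e\ge h_e/U$ everywhere, $\min f_1=-\mu\sum_e8^{-e}$.
This is also $\min f_2$, because $f_1,f_2\ge0$ where $\chi>0$.
At the origin, $w_e\le3\cdot2^e$ and $b_e=0$.
Thus $f_2(0)-\min f_2\le U+\mu/7<\mu/2$.

Let $x$ be $mT$-typical.
If $\chi(x)>0$, then $f_2(x)\ge0$.
Otherwise $|y_{mT}(x)|\le1/4$, and hence $h_m(x)\ge0$.
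In both cases, $f_2(x)-\min f_2\ge8^{-m}\mu$.
For small $\delta$, it follows that $f(x)-\min f>8^{-m}(f(0)-\min f)$.

By \eqref{eq:goal-1} and \eqref{eq:goal-2}, $f\in\cF(R^2/(CT)^2,CR)$ for an absolute constant $C\ge1$.
By Lemma \ref{lem:hiding}, the accuracy $8^{-m}$ requires at least $mT$ queries on this class.
Now put $\tau_0=2C$, $R=\lfloor\tau/C\rfloor$ and $m=\lfloor\log_8(1/\varepsilon)\rfloor$.
Let $T$ be the largest multiple of $R^7$ not exceeding $R/(C\sqrt\sigma)$.
The assumption $\sigma\le\tau^{-16}$ ensures that $T\ge R^9$ and $T\gtrsim\tau/\sqrt\sigma$.
Since $f\in\cF(\sigma,\tau)$ and $8^{-m}\ge\varepsilon$, the theorem follows.
\end{proof}

In this range, general members of $\cF(\sigma,\tau)$ are thus harder than the accelerated bound for quadratic members by a factor of order $\sqrt\tau$.
Access to the full Hessian does not remove this factor.

\section{Lower Bound under the Averaged Condition}\label{sec:averaged}
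Lemma \ref{lem:stein} uses the curvature at a single point, and it fails for $\bF(\sigma,\tau)$.
We show that on this class the rate of the PDNM, as a function of $\tau/\sigma$, is already optimal up to logarithms.
The construction uses a multiplicative smoothed maximum.
For $a,b>0$ and $0<\rho\le1/2$, let
\[
M_\rho(a,b):=a+\rho a\,\zeta\Big(2+\frac{b-a}{\rho a}\Big).
\]

\begin{lemma}\label{lem:M}
The function $M=M_\rho$ is smooth and convex, and $1\le M(a,b)/\max\{a,b\}\le1+\rho$.
It equals $a$ if $b\le(1-\rho)a$.
Its two partial derivatives lie in $[0,1]$, and their sum lies in $[1,1+\rho]$.
Moreover, $\|\nabla^2M(a,b)\|\lesssim1/(\rho\max\{a,b\})$ and
\begin{align}\label{eq:bregman-M}
\ell_M((a',b'),(a,b))\lesssim\frac1\rho\Big((\sqrt{a'}-\sqrt a)^2+(\sqrt{b'}-\sqrt b)^2\Big).
\end{align}
\end{lemma}

\begin{proof}
As a perspective, $M$ is convex and positively homogeneous.
The statements on its values follow from $0\le\zeta(s)-(s-2)_+\le1$ and the definition of $\zeta$.
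Also $M=b$ if $b\ge(1+\rho)a$, so convexity confines both partial derivatives to $[0,1]$.
Their sum is at least $1$ by Euler's identity, and at most $M(1,1)$ by convexity and homogeneity.
The Hessian vanishes unless $|b-a|\le\rho a$, and there its norm is $\lesssim1/(\rho a)$.

Let $A=\max\{a,b\}$ and $d=\max\{|a'-a|,|b'-b|\}$.
The left-hand side of \eqref{eq:bregman-M} is at most $4d$, and by Taylor's theorem it is $\lesssim d^2/(\rho A)$ if $d\le A/2$.
It is therefore $\lesssim d^2/(\rho(A+d))$.
The sum of squares in \eqref{eq:bregman-M} is at least $d^2/(4(A+d))$.
\end{proof}

\begin{theorem}\label{thm:averaged}
There are absolute constants $\sigma_1,\tau_1,\gamma>0$ such that, for $\tau\ge\tau_1$, $0<\varepsilon\le\gamma$ and $\kappa=\tau/\sigma_1$,
\[
\frac\kappa{\log^2\kappa}\log\frac1\varepsilon\lesssim\cN(\bF(\sigma_1,\tau),\varepsilon)\lesssim\kappa\log\frac1\varepsilon.
\]
The lower bound holds already for $g=0$ and infinitely differentiable $f$.
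\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:pdnm}.

\emph{Step 1: construction.}
Use $m$ binary trees of height $H\ge2$, so that $T=2^H$, and let all nodes other than the roots be hidden.
Put $c=1/128$ and
\[
\mu_l=\frac{c\,2^{-l}}H,\qquad\rho_l=\frac{c\,2^{l-H}}H,\qquad d_0=1,\qquad d_l=(1-2\rho_l)d_{l-1}^2.
\]
Induction gives $1-d_l\le2l\rho_l\le2c$.
For a node $I$, let $\mu_I$ and $\rho_I$ be the values at its level.
The integer $N$ will be large in terms of $H$ and $m$.
With $\omega=N^{-1/4}$, define
\[
\phi(s)=2\omega\big(\sqrt{\omega^2+s^2}-\omega\big),\qquad\psi(s)=s^2-\phi(s).
\]
These functions are nonnegative and convex, and they satisfy
\[
|\phi'|\le2\omega,\qquad(\phi')^2\le4\phi,\qquad\psi(s)\le\frac{s^4}{4\omega^2},\qquad\psi''(s)\asymp\min\{1,s^2/\omega^2\}.
\]
For a leaf $j$, and for a node $I$ of level $l$ with left child $J$ and right child $J'$, set
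\begin{align*}
V_j&=\sqrt{c^2+(1-y_j)^2}+\mu_0\Phi_j,\\
V_I&=M_{\rho_l}\big(V_J+\mu_l\Phi_I,\ (1-2\rho_l)d_{l-1}V_{J'}\big)+\mu_l\Phi_I.
\end{align*}
By induction, $V_I\ge c$ and $V_I(0)=v_0:=\sqrt{1+c^2}$, and
\begin{align}\label{eq:leaf-bound}
V_I\ge d_lV_j+\mu_l\Phi_I\qquad\text{for every leaf $j$ below an inner node $I$ of level $l$}.
\end{align}
Finally, let $w_0=0$ and
\[
w_e=M_{1/2}\big(c+\zeta(16w_{e-1})+8\mu_H\Phi_e,\ V_e\big),\qquad f(x)=\sum_{e=1}^m\gamma^e\Big(w_e(x)+\sum_{i\in B_e}\psi(x_i)\Big).
\]

\emph{Step 2: membership in the class.}
For a nonnegative function $u$, let $\lambda(u)$ be the squared Lipschitz constant of $\sqrt u$.
Then $\lambda(\Phi_I)\le1$ and $\lambda(u+u')\le\lambda(u)+\lambda(u')$.
Lemma \ref{lem:M}, Euler's identity and the Cauchy--Schwarz inequality give $\lambda(M_\rho(u,u'))\le(1+\rho)\max\{\lambda(u),\lambda(u')\}$.
Since $\lambda(V_j)\lesssim1$ and $\sum_l(\mu_l+\rho_l)\le1$, we have $\lambda(V_I)\lesssim1$ at every node.

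Fix $x,z$ and let $\Delta=z-x$.
The map $s\mapsto(c+\zeta(16s^2))^{1/2}$ is Lipschitz, and $\sqrt M$ is $1$-Lipschitz in each of $\sqrt a$ and $\sqrt b$.
Hence $a_e:=|\sqrt{w_e(z)}-\sqrt{w_e(x)}|$ satisfies $a_e\le C(a_{e-1}+\|\Delta_e\|)$ for an absolute constant $C\ge5$.
We fix $\gamma=1/(4C^2)\le1/100$.
Then $\sum_e\gamma^ea_e^2\lesssim\sum_e\gamma^e\|\Delta_e\|^2$, and the coefficient of $w_e$ in the chain rule for $f$ lies in $[\gamma^e,2\gamma^e]$.

In the $e$-th tree, let $\gamma^ep_I$ and $\gamma^e\pi_i$ be the coefficients of $V_I$ and of $\phi(x_i)$ in the chain rule at $x$, the $\psi$-terms being treated separately.
Lemma \ref{lem:M} gives $0\le p_I\le2$ and
\begin{align}\label{eq:weights}
\max\Big\{\mu_H,\sum_{I:\,i\in B_I}p_I\mu_I\Big\}\le\pi_i\lesssim1.
\end{align}
The bound $\pi_i\ge\mu_H$ holds because both arguments of $M_{1/2}$ contain $\mu_H\Phi_e$.

Now apply repeatedly the identity
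\[
\ell_{A\circ u}(z,x)=\ell_A(u(z),u(x))+\sum_k\partial_kA(u(x))\,\ell_{u_k}(z,x).
\]
It gives
\begin{align}\label{eq:bregman-f}
\ell_f(z,x)=\sum_e\gamma^e\sum_{i\in B_e}\big(\pi_i\ell_\phi(z_i,x_i)+\ell_\psi(z_i,x_i)\big)+\mathcal{R},
\end{align}
where $\mathcal{R}\ge0$ collects the terms of the functions $M$, of $\zeta$, and of the square roots at the leaves.
The square roots have bounded second derivatives, and $\zeta(s)=M_{1/2}(2,s)-2$.
Since $V_I$ depends only on $x_I$, \eqref{eq:bregman-M} and the Lipschitz bounds above yield
\[
\mathcal{R}\lesssim\sum_e\gamma^e\Big(\|\Delta_e\|^2+\sum_{I\text{ in tree }e}\frac{p_I}{\rho_I}\|\Delta_I\|^2\Big)\lesssim TH^2\sum_e\gamma^e\sum_{i\in B_e}\pi_i\Delta_i^2.
\]
The last step uses $1/\rho_l=TH^2\mu_l/c^2$ and \eqref{eq:weights}.

Since $\ell_\phi+\ell_\psi=\Delta_i^2$ and $\pi_i\lesssim1$, each summand in \eqref{eq:bregman-f} satisfies
\[
\pi_i\Delta_i^2+\ell_\psi\lesssim\pi_i\ell_\phi+\ell_\psi\lesssim\Delta_i^2\lesssim TH\pi_i\Delta_i^2.
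\]
The set of $\theta\in[0,1/2]$ with $|x_i+\theta\Delta_i|<|x_i|/3$ lies in an interval of the form $(u,2u)$, so its length is at most $1/4$.
For the other $\theta\in[0,1/2]$, $\psi''(x_i+\theta\Delta_i)\gtrsim\psi''(x_i)$.
Taylor's formula thus gives $\ell_\psi(z_i,x_i)\gtrsim\psi''(x_i)\Delta_i^2$.

It remains to compute the diagonal.
As a function of the $y_j$ and the $\Phi_I$, the sum $\sum_e\gamma^ew_e$ is convex, and its Hessian is bounded in terms of $H$ and $m$.
All partial derivatives of the $y_j$ and the $\Phi_I$ are at most $2\omega$ in modulus.
For large $N$ and $i\in B_e$, we therefore have
\[
0\le\gamma^{-e}\partial_i^2f(x)-\pi_i\phi''(x_i)-\psi''(x_i)\le\mu_H.
\]
Since $\phi''+\psi''=2$, \eqref{eq:weights} gives $\gamma^{-e}\partial_i^2f(x)\asymp\pi_i+\psi''(x_i)$.
Altogether,
\[
D_f(x)[\Delta]\lesssim\ell_f(z,x)\lesssim TH^2D_f(x)[\Delta].
\]
The matrices $D_f(x)$ are bounded and uniformly positive definite, so $f$ is strongly convex and has a Lipschitz gradient.
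Hence $f\in\bF(\sigma_1,C_1TH^2)$ for absolute constants $\sigma_1$ and $C_1$.

\emph{Step 3: $f$ is sequential.}
Let $\alpha=\mu_H/8$, so that $8\alpha\le\min\{\mu_l,\rho_l\}$ for all $l$.
Each $V_J$ is a Lipschitz function of the $y_j$ and the $\Phi_I$ in its subtree.
For every $\alpha'>0$, there is $C'$ with $|s|\le\alpha'+C'\phi(s)$ for all $s$.
Consequently $|V_J-v_0|\le\alpha+C_2\Phi_J$, where $C_2$ depends on $H$ and $N$ but not on $K$.
Take $\vartheta=\alpha/C_2$ and let $x$ be $t$-typical.
Then $|V_J-v_0|\le\alpha(1+\Phi_I)$ at $x$ whenever all leaves of $J$ are at least $t$ and $I$ is a proper ancestor of $J$.

Suppose that $t$ lies in the subtree of the left child $J$ of a node $I$ of level $l$.
By \eqref{eq:leaf-bound}, we have $V_J\ge d_{l-1}v_0-\alpha(1+\Phi_I)$, while $V_{J'}\le v_0+\alpha(1+\Phi_I)$.
The choice of $\alpha$ gives
\[
(1-2\rho_l)d_{l-1}V_{J'}<(1-\rho_l)(V_J+\mu_l\Phi_I).
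\]
Thus $V_I=V_J+2\mu_l\Phi_I$ near $x$.

In the tree that contains $t$, \eqref{eq:leaf-bound} gives $w_e\ge V_e\ge d_Hv_0-\alpha\ge1/2$.
In every later tree, $V_e\le2+3\mu_H\Phi_e$.
By induction, the first argument of $M_{1/2}$ there exceeds $6+8\mu_H\Phi_e$, and $w_e$ equals that argument near $x$.
Deleting the inactive arguments defines $f^{[t]}$.

\emph{Step 4: the gap.}
Let $E^*$ be the minimum of $M_{1/2}(c+8\mu_H\Phi_e,V_e)+\sum_{i\in B_e}\psi(x_i)$, which is the same for all trees.
Consider the point that equals $N^{-1/2}$ on the leaf intervals and $0$ elsewhere.
There $y_j=1$ and $\mu_I\Phi_I\le c/H$, so both arguments of $M_{1/2}$ are at most $5c$.
The $\psi$-terms sum to at most $T/(4\sqrt N)$.
For large $N$, this gives $E^*\le8c=1/16$.

The $e$-th summand of $f$ is always at least $\gamma^eE^*$.
If every $x_e$ attains $E^*$, then all terms $\zeta(16w_{e-1})$ vanish by induction.
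Hence $\min f=E^*\sum_e\gamma^e\ge0$.
At an $mT$-typical point we have $w_m\ge1/2$, so the gap is at least $7\gamma^m/16$.
At the origin, $w_e\le25^e$, so $f(0)\le1/3$.
By Lemma \ref{lem:hiding}, the accuracy $\gamma^m$ requires at least $mT$ queries.

Take $m=\lfloor\log\varepsilon/\log\gamma\rfloor$ and the largest $H$ with $C_12^HH^2\le\tau$.
If $\tau_1$ is large enough, then $H\ge2$ and $T\gtrsim\kappa/\log^2\kappa$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
The linear rate of the PDNM is limited in two ways.
Under the assumptions of \cite{YN}, with $\tau$ large and $\sigma\le\tau^{-16}$, the factor $\tau/\sigma$ can be lowered to $\tau/\sqrt\sigma$ and no further.
Under the averaged assumptions, no bound in terms of $\tau/\sigma$ improves on that of the PDNM by more than a squared logarithm.

Several questions are not settled here.
We have not determined the complexity of $\cF(\sigma,\tau)$ for $\sigma>\tau^{-16}$, and we have not tried to optimize the exponent $16$.
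Theorem \ref{thm:averaged} concerns a constant $\sigma$ and leaves a logarithmic gap.
The instances have very large dimension, so faster methods may exist when $n$ is moderate.
Nonconvex $g$ has not been considered.

\appendix
\section{Lemma}\label{sec:lemma}
Both lower bounds rely on the following statement about the random forest of Subsection \ref{subsec:notation}.
Its proof follows the usual simulation argument for randomized algorithms \cite{WS,DG}.

\begin{lemma}\label{lem:hiding}
Let $f$ be sequential and $K>4(mT)^2/\vartheta$.
For every randomized algorithm that makes fewer than $mT$ queries, there is a realization of the forest for which the output is $mT$-typical with probability greater than $1/2$.
\end{lemma}

\begin{proof}
By adding idle queries, we may assume that the algorithm queries $x^1,\dots,x^{mT-1}$ and outputs $x^{mT}$.
Fix its internal randomness, and consider the simulated run in which the $t$-th query is answered from $f^{[t]}$.
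In this run, $x^t$ depends only on the choices at nodes that have a leaf smaller than $t$.

Let $J$ be a hidden child of $I$ whose leaves are all at least $t$.
The index chosen at $J$ is independent of $(x^t,B_I)$, so the conditional expectation of $\Phi_J(x^t)$ is at most $\Phi_I(x^t)/K$.
By Markov's inequality, $\Phi_J(x^t)>\vartheta\Phi_I(x^t)$ has probability at most $1/(\vartheta K)$.
There are at most $2mT$ nodes and $mT$ values of $t$.
Hence, with probability greater than $1/2$, every $x^t$ is $t$-typical.
On this event, the simulated run and the true run coincide, by induction on $t$.
Averaging over the internal randomness and then selecting a realization proves the lemma.
\end{proof}

\end{document}
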